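# When Must the Receiver Decode the Sensing Data? Limits of Multiple-Access Integrated Sensing and Communication

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the inner bound of Liu, Li, Liu, Ong and Yener for multiple-access integrated sensing and communication, the receiver decodes every description that the transmitters exchange for sensing. We ask whether this cost can be avoided. We study finite-field channels that extend their Example 4: transmitter 1 observes the parameter that transmitter 2 must estimate, and transmitter 2 observes the additive noise between transmitter 1 and the receiver. The answer depends on fading.

With a constant gain and uniform noise, coset coding removes the cost and achieves the capacity-distortion region. With any nonconstant, nonzero gain known only to the receiver, their inner bound is exactly tight on the face where transmitter 1 reaches its full-cooperation rate, provided that the link between the transmitters has positive transition probabilities and capacity above the sensing rate. For uniform gain, uniform noise and a balanced deterministic link, we find the whole region to within four bits. This gives pairs of channels with identical inner and outer bounds, where the outer bound is tight for one channel and loose by an arbitrarily large factor for the other. Finally, we place the symmetric rate of their Example 4 at distortion 0.2 between 0.417 and 0.422.

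**Index Terms**—Integrated sensing and communication, multiple access channels, capacity-distortion region, coset codes, fading.

## I. Introduction

In integrated sensing and communication (ISAC), the terminal that observes a target need not be the terminal that wants to estimate it. Sensing data must then travel between transmitters, on the same signals that carry their messages. The communication receiver has no use for these data, but it may have to decode them to reach the messages.

Kobayashi *et al.* [2] introduced the capacity-distortion problem for the multiple access channel (MAC). Ahmadipour and Wigger [3] let the transmitters exchange compressed echoes. Liu *et al.* [1] added cooperative retransmission and private descriptions, and tightened the outer bound of [2]. In both [1] and [3], the receiver decodes all exchanged descriptions, which lowers the sum rate. The outer bound of [1] has no corresponding term. This difference appears in [1, Example 4], where the optimal rate at distortion 0.2 is left open.

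In that example, transmitter 2 receives sensing data and also acts as a relay. The closest earlier work therefore concerns broadcast channels with cooperating decoders [4]. Their capacity is known when the helper's output is a function of the input [5], [6], and in further cases with degraded message sets or ordered outputs [7], [8]. Here the two data streams are private and the helper's output contains noise. Without the sensing stream, our channels satisfy the condition under which Kim [9] showed that hash-and-forward meets the cut-set bound. The link rate needed for full cooperation is the subject of Cover's problem [10], [11]. Theorem 2 below answers a two-stream version of that question.

### A. Contributions

We embed Example 4 of [1] in a class of channels over $\mathbb F_q$ and determine how far the bounds of [1] can be improved in three cases.

- For a constant gain, we give a scheme in which the receiver does not decode the sensing data. It is optimal for uniform noise (Theorem 1).
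- For a nonconstant gain and a positive link with spare capacity, we prove that every code attaining the full-cooperation rate reveals the whole transmitted sequence to the receiver. The inner bound of [1] cannot be improved on that face (Theorem 2).
- For uniform gain, uniform noise and a balanced deterministic link, we characterize the entire region within four bits, for every field size (Theorem 3).

The coding scheme combines syndrome embedding [12] with the linear forwarding of Körner and Marton [13]. Both converses draw a second sample from the receiver's posterior, as in the copy argument of Zhang and Yeung [14] and in [15]. Theorem 3 uses the fact that two points determine a line, which Muchnik [16] used to limit common information. That unknown gains obstruct alignment is also the theme of [17]. To our knowledge, the switching argument of Lemma 2 and the three theorems are new.

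### B. Organization and Notation

Section II gives the model, Section III the results, and Section IV three examples. Section V concludes, and the proofs are in the appendices.

*Notation:* Bold letters denote sequences of length $n$. Logarithms have base 2, $h$ is the binary entropy, $\mathrm{KL}$ is relative entropy, $\bar k=3-k$, and $t^+=\max\{t,0\}$. Alphabets are finite and rates are nonnegative.

## II. System Model

We use the operational definitions of [1]. Transmitter $k$ chooses $X_{k,i}$ from its uniform message $W_k$ and its past echoes $Z_k^{i-1}$. After $n$ uses it estimates its sensing parameter from $(\mathbf X_k,\mathbf Z_k)$, under a bounded distortion measure. The receiver decodes both messages with vanishing average error probability.

**Definition 1.** An *informed-helper channel* has inputs $X_1=X\in\mathbb F_q$ and $X_2$, and outputs
$$Y=(Y_1,Y_2),\qquad Y_1=(G,\,GX+S),\qquad Z_1=N,\qquad Z_2=(B,S).\tag{1}$$
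Here $G\in\mathbb F_q\setminus\{0\}$ is a gain, $S\in\mathbb F_q$ is noise, and $N$ is the sensing parameter of both transmitters. The variable $B$ is the output of a *cross link* $P_{B|X}$, and $Y_2$ is the output of a channel $P_{Y_2|X_2}$ of capacity $C_2$. The variables $G,S,N$ and the noises of these two channels are mutually independent and i.i.d. over time.

Transmitter 1 observes $N$, so we fix its distortion at the minimum. Let $D$ be the distortion of transmitter 2, and let $r=r(D)$ be the rate-distortion function of $N$. Put $C_1=\max I(X;Y_1)$ and $C_B=\max I(X;B)$. We assume $r\le C_B$, since otherwise $D$ is not achievable.

Let $\mathcal C(D)$ be the capacity-distortion region. Let $\mathcal I(D)$ and $\mathcal O(D)$ be the inner and outer bounds of [1, Theorems 1 and 3], which are restated in Appendix A. The *full-cooperation rate* is
$$\rho(r)=\max\{H(X|U):\ U-X-B,\ I(U;B)\ge r\}.\tag{2}$$
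Even a receiver that sees $\mathbf X$ cannot support $R_1>\rho(r)$.

**Definition 2.** The cross link is *positive* if all entries of $P_{B|X}$ are positive. It is *balanced deterministic* if $B=f(X)$, where $f$ takes $m<q$ values, each on $q/m$ inputs. In the latter case we write $\alpha=\log m$ and $\beta=\log(q/m)$, so that $\rho(r)=\alpha+\beta-r$.

## III. Main Results

### A. Evaluation of the Existing Bounds

**Proposition 1.** *For every informed-helper channel, the following hold.*

*(i) $\mathcal I(D)$ contains every pair that satisfies, for some $U-X-(B,Y_1)$,*
$$\begin{aligned}&r\le I(U;B),\qquad R_2\le C_2,\qquad r+R_1\le I(U;B)+H(X|U),\\&r+R_1+R_2\le C_2+\min\{I(X;Y_1),\ I(U;B)+I(X;Y_1|U)\}.\end{aligned}\tag{3}$$

*(ii) Every pair in $\mathcal I(D)$ satisfies $R_1+R_2\le C_1+C_2-r$.*

*(iii) If $S$ is uniform, neither bound depends on the law of $G$, and*
$$\mathcal I(D)=\{R_1\le\rho(r),\ R_1+R_2\le C_2-r\}.\tag{4}$$
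*In this case $\mathcal O(D)$ lies in $\{R_1+R_2\le C_2\}$. It contains every such pair with $R_1\le H(X)$, for any $X$ with $I(X;B)\ge r$.*

*Proof:* See Appendix A.

The term $-r$ in (4) is the cost of decoding the sensing data at the receiver.

### B. Constant Gain

**Theorem 1.** *If $G$ is constant, then for every cross link and every law of $S$,*
$$\{R_1\le\rho(r),\ R_1+R_2\le C_2\}\subseteq\mathcal C(D).\tag{5}$$
*Equality holds if $S$ is uniform.*

*Proof:* See Appendix B.

Transmitter 1 places its message in a syndrome of $\mathbf X$, and transmitter 2 forwards the same syndrome of $\mathbf S$. The receiver recovers the message without recovering $\mathbf X$.

### C. Fading

**Theorem 2.** *Assume one of the following:*

*(A) $G$ is not constant, the cross link is positive, and $r<C_B$;*

*(B) $G$ is uniform on $\mathbb F_q\setminus\{0\}$, and the cross link is balanced deterministic with $q/m\ge3$.*

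*Then, for every law of $S$ and every $R_2$,*
$$(\rho(r),R_2)\in\mathcal C(D)\iff(\rho(r),R_2)\in\mathcal I(D).$$

*Proof:* See Appendix C.

**Remark 1.** Take uniform $S$, a positive link, $0<r<C_B$ and $C_2\ge\rho(r)+r$. At $R_1=\rho(r)$, the largest $R_2$ is $C_2-\rho(r)$ for a constant gain. It is $C_2-\rho(r)-r$ for every other gain law, however rare the fading.

The next theorem shows that the loss extends beyond this face.

**Theorem 3.** *Let $G$ and $S$ be uniform, and let the cross link be balanced deterministic. Let $\mathcal R(D)$ consist of the pairs that satisfy, for some $\tau\in[0,1]$,*
$$r+R_1\le\alpha+\tau\beta,\qquad R_1+R_2\le C_2,\qquad r+R_1+R_2\le C_2+(1-\tau)\alpha.\tag{6}$$
*Then $\mathcal R(D)\subseteq\mathcal C(D)$. Conversely, if $(R_1,R_2)\in\mathcal C(D)$, then $((R_1-4)^+,R_2)\in\mathcal R(D)$.*

*Proof:* See Appendix D.

**Remark 2.** The choice $\tau=1$ gives exactly $\mathcal I(D)$. For smaller $\tau$, the receiver recovers $X$ on a fraction $\tau$ of the channel uses, and transmitter 2 decodes and forwards on the rest. Up to four bits, this is the only possible improvement on [1] for these channels.

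**Remark 3.** Let $S$ be uniform. Then $Y_1$ is independent of $X$, the channel from $X$ to $Z_2$ does not involve $G$, and $(Y_1,Z_2)$ determines $X$. Hence no term $I(V;O|V')$, with $(V,V')-X-O$ and $O\in\{Y_1,Z_2,(Y_1,Z_2)\}$, depends on the gain law. An outer bound built from these terms, $r$ and $C_2$ must therefore contain (5), whatever the number of auxiliaries. Such bounds, including the cut-set bound, cannot yield Theorems 2 and 3.

## IV. Numerical Examples

### A. Channels That the Existing Bounds Do Not Distinguish

In Examples 1 and 2, $S$ is uniform and the cross link is balanced deterministic. The parameter $N$ is uniform on $m$ symbols and $D=0$ under Hamming distortion, so $r=\alpha$. Let $k\ge2$ be an integer.

**Example 1.** For $\alpha=\beta=k$ and $C_2=2k$, the results above give the following.

| | Region | Largest $R_2$ at $R_1=k$ |
|---|---|---|
| Outer bound of [1] | $R_1+R_2\le2k$ | $k$ |
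| Capacity, constant gain | $R_1\le k,\ R_1+R_2\le2k$ | $k$ |
| Capacity, uniform gain | $2R_1+R_2\le2k$, within 4 bits in $R_1$ | exactly $0$ |
| Inner bound of [1] | $R_1+R_2\le k$ | $0$ |

At $R_1=k$, one channel attains the outer bound and the other attains only the inner bound.

**Example 2.** Let $\alpha=k^2$ and $\beta=C_2=k$. For a constant gain, $\mathcal C(0)=\mathcal O(0)=\{R_1+R_2\le k\}$. For a uniform gain, (6) gives $(R_1-4)^+\le\min\{\tau k,\ k-\tau k^2\}<1$. Thus $R_1<5$, while $\mathcal O(0)$ and every bound described in Remark 3 allow $R_1=k$.

### B. Example 4 of Liu *et al.*

**Example 3.** After each transmitter removes its own input from its echo, [1, Example 4] has the form (1). It has $q=2$, $G=1$, $P_S(1)=0.24$, $C_2=1-h(0.05)$ and $r=h(0.3)-h(D)$. The cross link has $P_{B|X}(1|0)=0$ and $P_{B|X}(1|1)=1/2$. Let $R^*(D)$ be the largest symmetric rate.

1. On the interval where $\rho(r)\le C_2/2$, we have $R^*(D)=\rho(r)$. This interval starts at the minimum distortion and has positive length. At its right endpoint, $\mathcal I(D)$ is strictly suboptimal.
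2. At the distortion singled out in [1],
$$0.417\le R^*(0.2)\le0.422.$$
There, $\mathcal I(0.2)$ gives less than $0.380$ for every choice of auxiliaries, and $\mathcal O(0.2)$ allows $0.459$.

*Proof:* See Appendix E.

## V. Conclusion

Decoding the sensing data at the receiver is avoidable on some informed-helper channels and necessary on others, even when the existing bounds are identical for the two. We have not determined $R^*(0.2)$ exactly. It also remains open whether the four-bit gap in Theorem 3 can be removed, and what the full region is for noisy cross links under fading.

## Appendix A: Preliminaries and Proof of Proposition 1

### A. Preliminaries

By time sharing and the support lemma, $\rho$ is concave and continuous on $[0,C_B]$. Erasing $U$ with probability $\theta$ lowers $I(U;B)$ by $\theta I(U;B)$ and raises $H(X|U)$ by $\theta I(U;X)\ge\theta I(U;B)$. Hence $t+\rho(t)$ is nonincreasing.

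Every point of $\mathcal C(D)$ is the limit of the rates of a code sequence with vanishing error and limiting distortion at most $D$. Fix such a sequence and write $W=W_1$. Two facts are used throughout:

- $\mathbf X$ is a function of $(W,\mathbf N)$.
- $\mathbf Y_2$ is generated from $(\mathbf B,\mathbf S)$ using only $W_2$ and independent noise.

Put $\epsilon_n=H(W|\mathbf Y)$, which is $o(n)$ by Fano's inequality. Since $W-\mathbf X-\mathbf Y$, also $H(W|\mathbf X)\le\epsilon_n$.

**Lemma 1.** *We have $R_1\le\rho(r)$, $R_2\le C_2$, and*
$$I(\mathbf N;\mathbf B)\ge nr-o(n),\qquad H(\mathbf X|\mathbf N)\ge nR_1-o(n),\tag{7}$$
$$n(R_1+R_2)+I(\mathbf X;\mathbf Y|W)\le I(\mathbf X;\mathbf Y_1)+nC_2+o(n).\tag{8}$$

*Proof:* The estimate of $\mathbf N$ is a function of $(\mathbf B,\mathbf S,W_2)$, and $(\mathbf S,W_2)$ is independent of $(\mathbf N,\mathbf B)$. The rate-distortion converse gives the first part of (7). The second follows from $H(\mathbf X|\mathbf N)\ge I(W;\mathbf X|\mathbf N)\ge H(W)-\epsilon_n$.

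With $U_i=(\mathbf N,X^{i-1})$, we have $I(\mathbf N;\mathbf B)\le\sum_iI(U_i;B_i)$ and $H(\mathbf X|\mathbf N)=\sum_iH(X_i|U_i)$. Hence $R_1\le\rho(r)$.

Next, $I(W,W_2,\mathbf X;\mathbf Y_2|\mathbf Y_1)\le nC_2$. This gives $R_2\le C_2$, because $W_2$ is independent of $\mathbf Y_1$. It also gives
$$I(W,W_2;\mathbf Y)+I(\mathbf X;\mathbf Y|W,W_2)\le I(\mathbf X;\mathbf Y_1)+nC_2.$$
As $W_2$ is independent of $(W,\mathbf X)$, the second term is at least $I(\mathbf X;\mathbf Y|W)$. Fano's inequality yields (8). ∎

We also use a standard consequence of the Csiszár sum identity [18, Ch. 8]. Let $(\mathbf O,\mathbf O')$ be the outputs of a memoryless channel with input $\mathbf X$, and let $M-\mathbf X-(\mathbf O,\mathbf O')$. With $U_i=(M,O^{i-1},O'^{\,n}_{i+1})$,
$$\begin{aligned}I(M;\mathbf O)&\le\sum_iI(U_i;O_i),\\ I(M;\mathbf O)+I(\mathbf X;\mathbf O'|M)&\le\sum_i\big[I(U_i;O_i)+I(X_i;O_i'|U_i)\big].\end{aligned}\tag{9}$$

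### B. The Bounds of [1]

The inner bound uses a law $P_{U_0}P_{U_1X_1|U_0}P_{U_2X_2|U_0}$. Write $\underline U=(U_0,U_1,U_2)$. Descriptions $(V_{k,c},V_{k,p})$ are generated from $(\underline U,X_k,Z_k)$, and transmitter $k$ estimates from $(X_k,Z_k,U_{\bar k},V_{\bar k,c})$. With $V_c=(V_{1,c},V_{2,c})$ and $\Omega=(\underline U,X_1,X_2,Y)$, define
$$\begin{aligned}a_k&=I(U_k;Z_{\bar k}|U_0U_{\bar k}X_{\bar k})-I(V_{k,c};X_kZ_k|\underline UX_{\bar k}Z_{\bar k}),\\ b_k&=I(X_k;X_{\bar k}YV_cV_{\bar k,p}|\underline U)-I(V_{k,p};Z_k|\Omega V_cV_{\bar k,p}),\\ e&=I(V_{1,p};Z_1|\Omega V_c)+I(V_{2,p};Z_2|\Omega V_cV_{1,p}),\\ b_0&=I(X_1X_2;YV_c|\underline U)-e,\\ c&=I(X_1X_2;Y)-I(V_{1,c};Z_1|\Omega)-I(V_{2,c};Z_2|\Omega V_{1,c})-e.\end{aligned}$$
These quantities must be nonnegative. The achievable rates are $R_k\le a_k+\min\{b_k,b_0\}$ and $R_1+R_2\le\min\{a_1+a_2+b_0,\ c\}$.

The outer bound uses a law $P_{QT}P_{X_1X_2|T}$ with $I(X_1;X_2|T)\le I(X_1;X_2|Z_1Z_2T)$. Its rate constraints are
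$$R_k\le I(X_k;YZ_1Z_2|X_{\bar k}T),\qquad R_1+R_2\le\min\{I(X_1X_2;YZ_1Z_2|T),\ I(X_1X_2;Y)\}.$$
The distortion of transmitter $k$ must be attainable from $(X_1,X_2,Z_1,Z_2)$, and its rate-distortion function must not exceed $I(NX_{\bar k};Z_k|X_kQ)$.

### C. Proof of Proposition 1

(i) Take $U_1=U$ and $V_{2,p}=S$. Let $V_{1,c}$ be the output of an optimal test channel for $N$. Let the other auxiliaries be constant, and let $X_2$ achieve $C_2$. Each of $X$ and $S$ determines the other given $Y_1$. Therefore
$$a_1=I(U;B)-r,\quad a_2=e=0,\quad b_1=H(X|U),\quad b_2=C_2,$$
$$b_0=I(X;Y_1|U)+C_2,\quad c=I(X;Y_1)+C_2-r.$$
Thus (3) implies all the constraints.

(ii) For any auxiliaries, $N$ is independent of $(\Omega,Z_2)$. Given $(\underline U,X_1)$, the pair $(N,V_{1,c})$ is independent of $(X_2,Y,Z_2)$. Hence
$$I(V_{1,c};N|\Omega)=I(V_{1,c},\Omega,Z_2;N)\ge r,$$
and so $c\le C_1+C_2-r$.

(iii) For uniform $S$ we have $C_1=0$. Then (4) follows from (i), (ii), Lemma 1 and $\mathcal I(D)\subseteq\mathcal C(D)$. In the outer bound, $I(X_1X_2;Y)=I(X_2;Y_2)$. Elsewhere $Y_1$ appears only together with $Z_2$, and this pair is equivalent to $(X,G,S,B)$. Hence no constraint depends on the law of $G$. Independent inputs and constant $Q,T$ give the stated points. ∎

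## Appendix B: Proof of Theorem 1

For uniform $S$, the converse is Lemma 1.

For achievability, scale the output and the noise so that $G=1$. Fix $(U,X)$ and rates with $r<R_0<I(U;B)$, $R_1<H(X|U)$ and $R_1+R_2<C_2$. Draw $2^{nR_0}$ i.i.d. codewords $\mathbf u(j)$. Independently draw a uniform matrix $A\in\mathbb F_q^{\ell\times n}$ and a uniform vector $v\in\mathbb F_q^\ell$, where $\ell=\lfloor nR_1/\log q\rfloor$.

*Encoding.* In each block, transmitter 1 compresses the previous block of $N$ into a rate-distortion index $j$. To send $w\in\mathbb F_q^\ell$, it chooses $\mathbf x$ jointly typical with $\mathbf u(j)$ such that $A\mathbf x+v=w$.

For typical $\mathbf u(j)$ there are at least $2^{n(H(X|U)-\delta)}$ jointly typical sequences, with $\delta$ arbitrarily small. Their values $A\mathbf x+v$ are uniform and pairwise independent. By Chebyshev's inequality, a suitable $\mathbf x$ exists with probability tending to one.

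*State estimation.* The sequence $\mathbf B$ is jointly typical with $\mathbf u(j)$ with high probability, and it is independent of the other codewords. Transmitter 2 therefore decodes $j$ and reconstructs the previous block of $N$.

*Decoding.* In the next block, transmitter 2 sends $A\mathbf S$ and its own message, at a total rate below $C_2$. The receiver computes $A(\mathbf x+\mathbf S)-A\mathbf S+v=w$.

The first and last blocks are negligible when there are many blocks. Streams of rate zero are omitted. Boundary points follow by perturbing the rates and $D$ and taking a diagonal sequence of codes. ∎

## Appendix C: Proof of Theorem 2

Since $\mathcal I(D)\subseteq\mathcal C(D)$, only the converse is needed. Fix a code sequence with $R_1=\rho(r)$.

### A. The Switching Lemma

Let $\Gamma=(\mathbf N,\mathbf X,\mathbf B,\mathbf S)$. Let $\Gamma'$ be a conditionally independent copy of $\Gamma$ given $(\mathbf Y,W)$, and let $J=\{i:X_i\ne X_i'\}$. Both copies explain the same output, so
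$$G_iX_i+S_i=G_iX_i'+S_i'\quad\text{for all }i.\tag{10}$$

**Lemma 2.** *Suppose that there are conditional pmfs $Q(\mathbf x|\boldsymbol\nu)$, together with a constant $L$ and a partition of $\mathbb F_q$ that do not depend on $n$, such that:*

1. *$\Delta_n:=\mathrm{KL}(P_{\mathbf X|\mathbf N}\|Q\,|\,P_{\mathbf N})=o(n)$;*
2. *changing one letter of $\mathbf x$ within its class changes $Q(\mathbf x|\boldsymbol\nu)P(\mathbf b|\mathbf x)$ by a factor of at most $2^L$;*
3. *for all $x\ne x'$ and $g\in\operatorname{supp}G$, some $\tilde g\in\operatorname{supp}G\setminus\{g\}$ puts $x+(g/\tilde g)(x'-x)$ in the class of $x'$.*

*Then $H(\mathbf X|\mathbf Y,W)=o(n)$.*

*Proof:* We change the gain on a fraction $\eta$ of $J$. This creates entropy of order $\eta\log(1/\eta)$ but costs only order $\eta$ in log-likelihood, which forces $J$ to be small.

*Step 1: a reference law.* The law of $(\Gamma,\mathbf Y)$ is
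$$P(\boldsymbol\nu)P(\mathbf x|\boldsymbol\nu)P(\mathbf b|\mathbf x)P(\mathbf s)P(\mathbf g)\,\mathbb 1\{\mathbf y_1=(\mathbf g,\mathbf g\mathbf x+\mathbf s)\}\,P(\mathbf y_2|\mathbf b,\mathbf s),$$
where $\mathbf g\mathbf x$ is the componentwise product. Replace $P(\mathbf x|\boldsymbol\nu)$ by $Q(\mathbf x|\boldsymbol\nu)$, and denote the resulting law and its marginals by $Q$. Define the pmf
$$Q_2(\gamma,\gamma',\mathbf y)=\frac{Q(\gamma,\mathbf y)\,Q(\gamma',\mathbf y)}{Q(\mathbf y)}.$$
Put $\Theta=(\Gamma,\Gamma',\mathbf Y)$ and $\Delta_Y=\mathrm{KL}(P_{\mathbf Y}\|Q_{\mathbf Y})$. Then
$$H(\Theta)\ge H(\Gamma,\mathbf Y)+H(\Gamma|\mathbf Y,W)\ge2H(\Gamma,\mathbf Y)-H(\mathbf Y)-\epsilon_n.$$
Consequently,
$$-\mathbb E\log Q_2(\Theta)=2H(\Gamma,\mathbf Y)+2\Delta_n-H(\mathbf Y)-\Delta_Y\le H(\Theta)+2\Delta_n-\Delta_Y+\epsilon_n.\tag{11}$$

*Step 2: switching.* Let $\mathcal E$ contain each coordinate independently with probability $\eta\in(0,1)$, independently of everything else. For $i\in\mathcal E\cap J$, choose $\tilde G_i$ by condition 3, using a fixed rule, and set
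$$\tilde X_i'=X_i+(G_i/\tilde G_i)(X_i'-X_i),\qquad\tilde Y_{1,i}=(\tilde G_i,\ \tilde G_iX_i+S_i).$$
Leave everything else unchanged, and call the result $\tilde\Theta=(\Gamma,\tilde\Gamma',\tilde{\mathbf Y})$. Relation (10) still holds, and $\tilde X_i'\ne X_i'$ exactly when $i\in\mathcal E\cap J$.

Thus $(\tilde\Theta,\mathbf X')$ determines $\mathcal E\cap J$. By (10) it also determines the original gains, and hence $\Theta$. Moreover, $\mathbf X'$ is a function of $(W,\mathbf N')$, so $H(\mathbf X'|\tilde\Theta)\le H(W|\mathbf X)\le\epsilon_n$. Therefore
$$H(\tilde\Theta)\ge H(\Theta,\mathcal E\cap J)-\epsilon_n=H(\Theta)+h(\eta)\,\mathbb E|J|-\epsilon_n.\tag{12}$$

*Step 3: the cost in likelihood.* Let $p_0$ be the least positive mass of $G$. The switch changes neither factor $P(\mathbf y_2|\mathbf b,\mathbf s)$. By condition 2, the numerator of $Q_2$ decreases by a factor of at most $(2^L/p_0^2)^{|\mathcal E|}$.

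For the denominator, let $\mathbf Y^-$ be $\mathbf Y$ with the letters $Y_{1,i}$, $i\in\mathcal E$, deleted. Then $Q(\tilde{\mathbf Y})\le Q(\mathbf Y^-)$. Since $\mathcal E$ is independent of $\mathbf Y$, for each fixed value of $\mathcal E$ we have
$$\mathbb E\log\frac{Q(\mathbf Y^-)}{Q(\mathbf Y)}\le-H(\mathbf Y^-)+H(\mathbf Y)+\Delta_Y\le2|\mathcal E|\log q+\Delta_Y.$$
With $L'=L+2\log(q/p_0)$, Gibbs' inequality gives
$$H(\tilde\Theta)\le-\mathbb E\log Q_2(\tilde\Theta)\le-\mathbb E\log Q_2(\Theta)+\eta nL'+\Delta_Y.\tag{13}$$

*Step 4: conclusion.* Combining (11)–(13),
$$h(\eta)\,\mathbb E|J|\le\eta nL'+2\Delta_n+2\epsilon_n.$$
Let $n\to\infty$ and then $\eta\to0$. Since $\eta/h(\eta)\to0$, we obtain $\delta_n:=\mathbb E|J|/n\to0$. Finally,
$$H(\mathbf X|\mathbf Y,W)=H(\mathbf X|\mathbf Y,W,\mathbf X')\le nh(\delta_n)+n\delta_n\log q=o(n).\qquad∎$$

### B. The Hypotheses in Case (A)

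Take a single class. Condition 3 holds because $G$ is not constant.

Since $\rho$ is concave and $r<C_B$, there is a finite $\lambda\ge0$ such that
$$H(X|U)+\lambda I(U;B)\le\psi:=\rho(r)+\lambda r\quad\text{for all }(U,X).$$
For $r=0$ one may take $\lambda=1$. An optimizer of (2) attains equality. Let $\pi$ be its law of $B$, and let $w>0$ be the least entry of $P_{B|X}$. Then $\pi(b)\ge w$ for all $b$.

Add to this optimizer a new value of $U$ with probability $t$, on which $X\sim p$. Write $pP$ for the output law of $p$. The objective becomes
$$(1-t)\psi+t\big[H(p)+\lambda\,\mathrm{KL}(pP\|\pi)\big]-\lambda\,\mathrm{KL}\big((1-t)\pi+t\,pP\,\|\,\pi\big).$$
The last term is $O(t^2)$. Hence $H(p)+\lambda\,\mathrm{KL}(pP\|\pi)\le\psi$ for every $p$.

Now let $p$ be a pmf on $\mathbb F_q^n$, and apply the chain rule to both terms. By convexity, conditioning the $i$th output on $X^{i-1}$ in place of $B^{i-1}$ can only increase the divergence. Therefore
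$$H(p)+\lambda\,\mathrm{KL}(pP^n\|\pi^n)\le n\psi.\tag{14}$$

Using the law $P(\mathbf b|\boldsymbol\nu)$ induced by the code, define
$$\phi_{\boldsymbol\nu}(\mathbf x)=\lambda\sum_{\mathbf b}P(\mathbf b|\mathbf x)\log\frac{P(\mathbf b|\boldsymbol\nu)}{\pi^n(\mathbf b)},\qquad Q(\mathbf x|\boldsymbol\nu)=\frac{2^{\phi_{\boldsymbol\nu}(\mathbf x)}}{\Lambda_{\boldsymbol\nu}},$$
where $\Lambda_{\boldsymbol\nu}$ is the normalizing constant. Every $p$ satisfies $\mathbb E_p\phi_{\boldsymbol\nu}\le\lambda\,\mathrm{KL}(pP^n\|\pi^n)$. Taking $p=Q(\cdot|\boldsymbol\nu)$ in (14) gives $\log\Lambda_{\boldsymbol\nu}=H(p)+\mathbb E_p\phi_{\boldsymbol\nu}\le n\psi$.

Also $\mathbb E\phi_{\mathbf N}(\mathbf X)\ge\lambda I(\mathbf N;\mathbf B)$. By (7),
$$\Delta_n\le n\psi-H(\mathbf X|\mathbf N)-\lambda I(\mathbf N;\mathbf B)\le o(n),$$
which is condition 1.

Changing one letter of $\mathbf b$ changes each of $P(\mathbf b|\boldsymbol\nu)$ and $\pi^n(\mathbf b)$ by a factor of at most $1/w$. If two inputs differ in one letter, their outputs can be coupled to agree elsewhere. Their values of $\phi_{\boldsymbol\nu}$ therefore differ by at most $2\lambda\log(1/w)$. Condition 2 holds with $L=(2\lambda+1)\log(1/w)$.

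### C. The Hypotheses in Case (B)

Take the fibers of $f$ as the classes, and let
$$Q(\mathbf x|\boldsymbol\nu)=2^{-n\beta}P(\mathbf B=f(\mathbf x)\,|\,\boldsymbol\nu).$$
Condition 2 holds with $L=0$. By (7) and $R_1=\alpha+\beta-r$,
$$\Delta_n=n\beta-H(\mathbf X|\mathbf N)+H(\mathbf B|\mathbf N)\le n\beta-nR_1+n(\alpha-r)+o(n)=o(n).$$
For condition 3, choose $x''\notin\{x,x'\}$ in the fiber of $x'$ and set $\tilde g=g(x'-x)/(x''-x)$.

### D. Single-Letterization

In both cases, Lemma 2 gives $I(\mathbf X;\mathbf Y|W)\ge H(\mathbf X|W)-o(n)$. Since $\mathbf N$ and $W$ are independent,
$$H(\mathbf X|W)\ge I(\mathbf N;\mathbf X)\ge\max\{I(\mathbf N;\mathbf B),\ I(\mathbf N;\mathbf Y_1)\}.$$
Together with (7) and (8), this gives, up to $o(n)$,
$$\begin{aligned}nr&\le I(\mathbf N;\mathbf B),\\ n(r+R_1)&\le I(\mathbf N;\mathbf B)+H(\mathbf X|\mathbf N),\\ n(r+R_1+R_2)&\le nC_2+\min\{I(\mathbf X;\mathbf Y_1),\ I(\mathbf N;\mathbf B)+I(\mathbf X;\mathbf Y_1|\mathbf N)\}.\end{aligned}$$
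For the first and third lines, apply (9) with $U_i=(\mathbf N,B^{i-1},Y_{1,i+1}^n)$, and use $I(\mathbf X;\mathbf Y_1)\le\sum_iI(X_i;Y_{1,i})$.

For the second line, apply (9) with $O'=(X,Y_1)$. The resulting auxiliary is $U_i'=(U_i,X_{i+1}^n)$, and data processing gives
$$I(U_i';B_i)+H(X_i|U_i')\le I(U_i;B_i)+H(X_i|U_i).$$
So the same $U_i$ serves all three lines.

Adjoin a uniform time index to $U_i$, bound the alphabet by the support lemma, and pass to a convergent subsequence. With $R_2\le C_2$ we obtain (3). Proposition 1(i) completes the proof. ∎

## Appendix D: Proof of Theorem 3

### A. Achievability

Use blocks as in Appendix B. If $r+R_1\le\alpha$, send both the sensing index and $W$ through $\mathbf B$, and let transmitter 2 forward $W$.

Otherwise, decrease $\tau$ until $r+R_1=\alpha+\tau\beta$, which preserves (6). Information is carried by all letters of $\mathbf B$ and, in the first $\tau n$ uses, by the position of $X_i$ within its fiber. Write the sensing index into $\mathbf B$ starting from the end of the block. Fill the remaining places with $W$.

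Transmitter 2 reads the sensing index. It forwards $S_i$ for the first $\tau n$ uses, together with any message bits in the remaining uses. The receiver then recovers $W$. The forwarding rate is
$$\tau(\alpha+\beta)+\big((1-\tau)\alpha-r\big)^+=\max\{R_1,\ r+R_1-(1-\tau)\alpha\},$$
which is at most $C_2-R_2$ by (6).

### B. Converse

Use the copy $\Gamma'$ and the set $J$ of Appendix C. Write
$$\Pi=(\mathbf X,\mathbf S),\quad\Pi'=(\mathbf X',\mathbf S'),\quad T=(W,\mathbf Y_2),\quad K=(J,X_{J^c},S_{J^c}),\quad\tau=\mathbb E|J^c|/n.$$
By (10), $\Pi$ and $\Pi'$ agree outside $J$. Hence $H(K|\Pi)\le n$ and $H(K|\Pi')\le n$.

*Step 1: given $K$, the output $\mathbf Y_1$ says little about $T$.* The gains are uniform and independent of $(\Pi,T)$, so $H(\mathbf Y_1|\Pi,T)=n\log(q-1)$. Conditional independence of the copies gives
$$H(\Pi,\Pi',\mathbf Y_1|T)=2H(\Pi|T)+2n\log(q-1)-H(\mathbf Y_1|T).$$
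For $i\in J$, the two points $(X_i,S_i)$ and $(X_i',S_i')$ determine $G_i$ through (10). Therefore
$$H(\Pi,\Pi',\mathbf Y_1|T)\le2H(\Pi|T)-I(\Pi;\Pi'|T)+\tau n\log(q-1).$$
Comparing the two expressions,
$$H(\mathbf Y_1|T)\ge I(\Pi;\Pi'|T)+(2-\tau)n\log(q-1).$$
Also,
$$H(K|T)\le I(\Pi;\Pi'|T)+H(K|\Pi,T)+H(K|\Pi',T)\le I(\Pi;\Pi'|T)+2n.$$
It follows that
$$H(\mathbf Y_1|K,T)\ge H(\mathbf Y_1|T)-H(K|T)\ge(2-\tau)n\log(q-1)-2n.$$
Given $K$, the letter $Y_{1,i}$ has at most $q-1$ values for $i\notin J$ and at most $q(q-1)$ values for $i\in J$. Thus $H(\mathbf Y_1|K)\le n\log(q-1)+(1-\tau)n\log q$, and
$$I(\mathbf Y_1;T|K)\le2n+(1-\tau)n\log\frac q{q-1}\le3n.\tag{15}$$

*Step 2: the rate of transmitter 1.* By (15), $H(W|K,\mathbf Y_2)\le3n+\epsilon_n$. Since $W-\mathbf B-(\mathbf S,\mathbf Y_2)$,
$$H(W|\mathbf B)\le H(K|\mathbf B,\mathbf S)+H(W|K,\mathbf Y_2)\le n+\tau n\beta+3n+\epsilon_n.$$
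Independence of $\mathbf N$ and $W$ gives $I(\mathbf N;\mathbf B)+I(W;\mathbf B)\le n\alpha$. Adding these inequalities and using (7),
$$r+R_1\le\alpha+\tau\beta+4+o(1).\tag{16}$$

*Step 3: the sum rate.* We have $H(\mathbf B|W)\ge I(\mathbf N;\mathbf B)\ge nr-o(n)$ and
$$H(\mathbf B|\mathbf Y,W)=H(\mathbf B|\mathbf Y,W,\mathbf X')\le n+(1-\tau)n\alpha.$$
Moreover, $I(\mathbf X;\mathbf Y|W)\ge I(\mathbf B;\mathbf Y|W)$ and $I(\mathbf X;\mathbf Y_1)=0$. Hence (8) yields $R_1+R_2\le C_2$ and
$$r+R_1+R_2\le C_2+(1-\tau)\alpha+1+o(1).\tag{17}$$

Pass to a subsequence on which $\tau$ converges. If $R_1\ge4$, then (16) and (17) show that $(R_1-4,R_2)$ satisfies (6). If $R_1<4$, then $(0,R_2)$ satisfies (6) with $\tau=0$. ∎

## Appendix E: Proof of Example 3

Here $C_1\approx0.20496$ and $C_2\approx0.71360$. For $X\sim\mathrm{Bern}(t)$, write
$$I_B(t)=h(t/2)-t,\qquad I_Y(t)=h(0.24+0.52t)-h(0.24).$$

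### A. The Exact Interval

Lemma 1 and Theorem 1 give $R^*(D)=\rho(r)$ whenever $\rho(r)\le C_2/2$. If $I(U;B)=C_B$, then $I(X;B|U)=0$, so $U$ determines $X$. Hence $\rho(C_B)=0$, and by continuity the interval has positive length.

Let $U$ be a fair bit that selects either $X=0$ or $X\sim\mathrm{Bern}(0.8)$. Then $H(X|U)>0.360>C_2/2$ and $I(U;B)>0.236$. At the right endpoint we therefore have $r>0.236>C_1$. By Proposition 1(ii), the symmetric rate of $\mathcal I(D)$ is then below $C_2/2=R^*(D)$.

### B. Lower Bound at $D=0.2$

Here $r\approx0.15936$. Proposition 1(ii) limits $\mathcal I(0.2)$ to $(C_1+C_2-r)/2<0.380$. Independent uniform inputs show that $\mathcal O(0.2)$ allows $(C_1+C_2)/2>0.459$.

Let $P(V=0)=0.57$, $P(X=1|V=0)=0.22$ and $P(X=1|V=1)=0.75$. Split $W$ into $W'$ and $W''$, of rates $0.069$ and $0.348$. The part $W'$ selects an i.i.d. codeword $\mathbf v$. Independent satellite codewords, drawn from $P_{X|V}$, carry the sensing index on $\{i:v_i=0\}$ and $W''$ on $\{i:v_i=1\}$.

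Transmitter 2 decodes $W'$, since $I(V;B)>0.0719$. It then decodes the sensing index, since $0.57\,I_B(0.22)>0.1595$. It forwards two bin indices:

- an index of $W'$, at a rate just above $0.069-I(V;Y_1)\approx0.01453$;
- a Slepian–Wolf index of $(S_i:v_i=1)$, at a rate just above $0.43\,H(X|Y_1,V=1)\approx0.28193$.

The receiver decodes $W'$ from $\mathbf Y_1$ and the first index. The second index gives it $(X_i:v_i=1)$. This identifies $W''$, since $0.43\,h(0.75)>0.3488$. The total forwarding rate is below $0.2965$, which leaves more than $0.417$ for $W_2$.

### C. Upper Bound at $D=0.2$

Since $I(\mathbf X;\mathbf Y|W)\ge I(\mathbf X;\mathbf Y_1|W)$, inequality (8) gives $n(2R^*-C_2)\le I(W;\mathbf Y_1)+o(n)$. By (7) and the independence of $\mathbf N$ and $W$, also $nr\le I(\mathbf X;\mathbf B|W)+o(n)$. Add the two lines of (9) with weights $1/3$ and $2/3$ to obtain
$$2R^*-C_2+\tfrac23r\le\max_{V,X}\big[I(V;Y_1)+\tfrac23I(X;B|V)\big]=\max_{V,X}\big[I_Y(p)+\mathbb E\,g(p_V)\big],\tag{18}$$
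where $g=\frac23I_B-I_Y$, $p_V=P(X=1|V)$ and $p=\mathbb Ep_V$.

The sign of $g''(t)$ is that of
$$0.2704\,t(2-t)-\tfrac23(0.24+0.52t)(0.76-0.52t).$$
This quadratic is negative at $0$ and at $1/6$, and positive at $1$. So $g$ is concave and then convex, with $1/6$ in the concave part.

The tangent to $g$ at $1/6$ takes the value $0.0576\ldots$ at $0$ and the value $0.0015\ldots$ at $1$. Since $g(1)=0$, it dominates $g$ on all of $[0,1]$. With $u=1-2p$, this gives $\mathbb E\,g(p_V)\le0.030+0.028u$.

Pinsker's inequality gives $I_Y(p)\le C_1-0.195u^2$. The right side of (18) is therefore at most
$$C_1+0.030+\frac{0.028^2}{0.78}<0.236.$$
Hence $R^*(0.2)<0.422$. ∎
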